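# Exact Flexible Variational Information Bottleneck: Reaching the VIB Optimum for Every β with One Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variational Information Bottleneck (VIB) balances prediction against compression through a multiplier $\beta$, and each value of $\beta$ normally needs its own training run. Kudo et al. (2024) proved that one least-squares training maximizes a second-order Taylor approximation of the VIB objective uniformly in $\beta\in[0,1]$, provided that the classes are balanced and the labels are deterministic. In this study, we remove all three restrictions. With the same network and training loss, a new readout converges uniformly in $\beta$ to the global optimum of the exact VIB objective, for every distribution with $d$ classes. If $\varepsilon$ is the excess squared loss, the gap is $O_d(\varepsilon^{c(d)})$ for some $c(d)>0$, and for $d\ge3$ no readout in the VIB model class achieves an exponent above $2/d$. For deterministic labels with arbitrary class proportions, the gap is $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$, and the readout is exactly optimal for all $\beta\in(0,1]$ once the data are classified correctly. A floor on the predicted probabilities improves this rate to $O(\varepsilon\log(d/\varepsilon))$, which is optimal.

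## 1. Introduction

A representation learned from labeled data should keep what the input $X$ says about the label $Y$ and little else. The Information Bottleneck (IB) (Tishby et al., 2000) expresses this by maximizing

$$
\mathcal L_{IB}(Z;\beta)=I(Z;Y)-\beta I(X;Z)
$$

over Markov chains $Y\leftrightarrow X\leftrightarrow Z$. Neural networks are usually trained on a tractable lower bound, the Variational Information Bottleneck (VIB) (Alemi et al., 2016). A good value of $\beta$ is rarely known beforehand, so the network is retrained many times.

Kudo et al. (2024) avoid this with Flexible VIB (FVIB). They train one network on a $\beta$-independent negative squared error $J_{FVIB}$, and rescale its output afterwards. Their main theorem (Theorem 3.1 there) states that if $J_{FVIB}\to0$, then the rescaled models maximize a Taylor approximation of the VIB objective, uniformly in $\beta\in[0,1]$.

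That theorem has three restrictions. The objective is approximate, the classes must be balanced, and $J_{FVIB}\to0$ is possible only when the label is a function of the input. The first restriction has a real cost: on the exact objective, a perfectly trained FVIB model can lose a number of nats linear in the number of classes (Proposition 5.1).

We keep the training of FVIB and change only the *readout*, the rule that turns the trained network into a model for a given $\beta$. Table 1 summarizes the results.

**Table 1.** Gap to the optimum, uniformly in $\beta$, when the excess squared loss is $\varepsilon$. No bound depends on the input space or the sample size.

| Result | Objective | Data | Upper bound | Worst-case lower bound |
|---|---|---|---|---|
| Kudo et al. (2024) | Taylor | balanced, deterministic | $d\varepsilon/2$ | |
| Theorem 3.1 | exact | arbitrary | $O_d(\varepsilon^{c(d)})$ | $\varepsilon^{2/d+o(1)}$ for $d\ge3$ |
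| Theorem 3.2 | exact | deterministic | $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ | $\Omega(\varepsilon\log(d/\varepsilon))$ |
| Proposition 3.4 | exact, floored decoder | deterministic | $O(\varepsilon\log(d/\varepsilon))$ | $\Omega(\varepsilon\log(d/\varepsilon))$ |

The difficulty is that the log loss is unbounded and no formula for the optimal decoder is available. A decoder with very large weights turns a small network error into a large loss. We therefore begin by bounding the size of optimal and nearly optimal decoders. We then construct the readout and state its guarantees. Finally, we examine how far these guarantees can be improved.

## 2. Analysis of Variational Information Bottleneck

We recall the objective, fix the notation, and then describe the exact optimum.

### 2.1 Variational Information Bottleneck

For an encoder $p(Z|x)$, a decoder $q(y|z)$ and a prior $r(Z)$, the VIB objective is

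$$
\mathcal L_{VIB}=\mathbb E\log q(Y|Z)-\beta\,\mathbb E\,D_{KL}[p(Z|X)\,\|\,r(Z)].
$$

We call $-\mathcal L_{VIB}$ the *loss*. It is nondecreasing in $\beta$ and at least $H(Y|X)$.

### 2.2 Settings for Analysis

The pair $(X,Y)$ has an arbitrary distribution with $d\ge2$ classes. It may be a population or the empirical distribution of a training set. Let $k=d-1$, let $\Delta$ be the probability simplex in $\mathbb R^d$, and let $\eta(x)\in\Delta$ be the law of $Y$ given $X=x$. The one-hot vector of $y$ is $\boldsymbol y$. Labels are *deterministic* if $\eta(X)$ is almost surely one-hot.

The model class is that of Kudo et al. (2024):

$$
p(Z|x)=\mathcal N(\mu(x),\Sigma(x)),\qquad r=\mathcal N(0,I),\qquad q(\cdot|z)=\mathrm{Softmax}(Wz).
$$

The latent dimension $\kappa$, the measurable maps $\mu$ and $\Sigma\succ0$, and the matrix $W\in\mathbb R^{d\times\kappa}$ are unrestricted. Let $F^*_\beta$ be the infimum of the loss over this class. The *gap* of a model is

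$$
\mathrm{Gap}_\beta=\text{loss}-F_\beta^*=\sup\mathcal L_{VIB}-\mathcal L_{VIB}.
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. A Gaussian on $\mathbb R^k$ is described by $\theta=(\mu,R)$ through $Z=\mu+R\xi$, where $\xi\sim\mathcal N(0,I)$. Put $|\theta|^2=|\mu|^2+\|R\|^2$ and

$$
\ell_y(u)=\log\sum_a e^{u_a}-u_y,\qquad D_y(W,\theta)=\mathbb E\,\ell_y(WZ),\qquad K(\theta)=\frac{|\theta|^2-k}{2}-\log|\det R|.
$$

Thus $K$ is the KL term. The function $\ell_y$ is convex and $2$-Lipschitz, and $\log s\le s^2/4$ for $s>0$. Hence

$$
0\le D_y(W,\theta)\le\log d+2\|W\||\theta|,\qquad |\theta|^2\le4K(\theta)+2k. \tag{1}
$$

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and may change between occurrences.

### 2.3 The Optimal Solution

For a fixed decoder, the optimal encoder solves a small convex problem.

**Lemma 2.1.** *Let $\beta\in(0,1]$. The dimension $\kappa=k$ suffices. For $W\in\mathbb R^{d\times k}$ and $\eta\in\Delta$, the problem*

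$$
f_\beta(W,\eta):=\min_\theta\Big[\sum_y\eta_yD_y(W,\theta)+\beta K(\theta)\Big] \tag{2}
$$

*has a unique solution $\theta_\beta(W,\eta)$ with $R\succ0$. This solution is continuous in $(W,\eta)$ and satisfies $R\preceq I$. Moreover, $F_\beta^*=\inf_W\mathbb Ef_\beta(W,\eta(X))\le\log d$.*

The proof is in Appendix A.1. The remaining problem in $W$ is neither convex nor compact. The next lemma shows that polynomially bounded decoders are enough, whatever the data.

**Lemma 2.2.** *There is $A=A(d)\ge d$ with the following property. For every $\delta\in(0,1/2]$ and every $W\in\mathbb R^{d\times k}$, there is $\tilde W$ with $\|\tilde W\|\le\delta^{-A}$ such that*

$$
f_\beta(\tilde W,\eta)\le(1+A\delta)f_\beta(W,\eta)+A\delta\qquad\text{for all }\eta\in\Delta,\ \beta\in[\delta,1].
$$

The proof is in Appendix A.2. Simply shrinking $W$ does not work, because one latent coordinate can serve different classes at very different scales. We instead show that finitely many decoders imitate all others, and then use quantifier elimination to turn finiteness into a polynomial bound.

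For deterministic labels, even the exact optimum is small.

**Lemma 2.3.** *Let the labels be deterministic with class proportions $\pi_y>0$. Let $\beta\in(0,1]$ and $\lambda_\beta=2+\log(1/\beta)$. Then*

$$
F_\beta^*=\min_W\sum_y\pi_yf_\beta(W,\boldsymbol y)\le d\beta\log(4\lambda_\beta), \tag{3}
$$

*and the minimum is attained. There is $C_\pi$, depending only on $\pi$, such that every minimizer $W^*_\beta$ and the Gaussians $\theta^*_{\beta,a}=\theta_\beta(W_\beta^*,\boldsymbol a)$ satisfy*

$$
D_y(W_\beta^*,\theta^*_{\beta,a})+\beta K(\theta^*_{\beta,a})\le\lambda_\beta^{C_\pi}\qquad\text{for all classes }a,y. \tag{4}
$$

The proof is in Appendix A.3. The left side of (4) is the price of encoding an example of class $y$ as if it belonged to class $a$. It grows only polylogarithmically as $\beta\to0$.

## 3. Methods

We first give readouts that stay inside the VIB model class. We then make a small change to the decoder, which yields explicit constants.

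### 3.1 Simultaneously Maximizing the Exact VIB Objective for All β

As in FVIB, a network $h_\psi$ with values in $\mathbb R^{k}$ is trained to maximize

$$
J_{FVIB}(\psi)=-\mathbb E\,\big|h_\psi(X)-L(\boldsymbol Y-\boldsymbol 1/d)\big|^2 .
$$

Here $L=[L_0\ \ \boldsymbol 0]\in\mathbb R^{k\times d}$ with $L_0^\top L_0=d(I+\boldsymbol 1\boldsymbol 1^\top)$. It satisfies $|Lv|^2=d|v|^2$ for all $v\perp\boldsymbol 1$. So there is a unique $\tilde p(x)$ with coordinate sum one such that $h_\psi(x)=L(\tilde p(x)-\boldsymbol 1/d)$. Let $\hat\eta(x)$ be the Euclidean projection of $\tilde p(x)$ onto $\Delta$.

Let $J^*$ be the maximum of the training objective over all measurable functions. It is attained at $\tilde p=\eta$, and it is zero exactly when the labels are deterministic. Throughout, $\varepsilon\in(0,1]$ is any upper bound on $(J^*-J_{FVIB}(\psi))/d$. Projection does not increase distances, so

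$$
\mathbb E|\hat\eta(X)-\eta(X)|^2\le\mathbb E|\tilde p(X)-\eta(X)|^2=\frac{J^*-J_{FVIB}(\psi)}d\le\varepsilon. \tag{5}
$$

Set $\delta=\min\{1/2,\varepsilon^{1/(4A+4)}\}$. Given $\beta\in[0,1]$, put $\beta'=\max\{\beta,\delta\}$ and define the readout as follows.

- The decoder $W_\beta$ minimizes $\mathbb Ef_{\beta'}(W,\hat\eta(X))$ over $\|W\|\le\delta^{-A}$.
- The encoder at $x$ is the Gaussian $\theta_{\beta'}(W_\beta,\hat\eta(x))$.

Both steps use only the stored outputs of the network. They need no labels and do not update $\psi$.

**Theorem 3.1.** *For each $d\ge2$ there are $C(d),c(d)>0$ such that, for every distribution of $(X,Y)$ and every network satisfying (5), this readout has*

$$
\sup_{\beta\in[0,1]}\mathrm{Gap}_\beta\le C(d)\,\varepsilon^{c(d)} .
$$

*In particular, if $J_{FVIB}(\psi_t)\to J^*$, then the exact VIB objectives of the readouts, formed with bounds $\varepsilon_t\to0$, converge to $\sup\mathcal L_{VIB}$ uniformly on $[0,1]$.*

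The proof is in Appendix A.4. The supremum ranges over all Gaussian encoders of the original input, all latent dimensions and all matrices $W$, chosen separately for each $\beta$.

For deterministic labels, which include the setting of Kudo et al. (2024), the readout is simpler and converges faster. Let $\hat y(x)$ be a largest coordinate of $\hat\eta(x)$. The *table readout* uses the decoder $W^*_\beta$ and the encoder $\theta^*_{\beta,\hat y(x)}$ of Lemma 2.3. The table depends only on $\pi$ and $\beta$, so one table serves every balanced dataset with $d$ classes.

**Theorem 3.2.** *Let the labels be deterministic with class proportions $\pi_y>0$. The table readout satisfies*

$$
\mathrm{Gap}_\beta\le \Pr[\hat y(X)\ne Y]\,\lambda_\beta^{C_\pi}\le2\varepsilon\lambda_\beta^{C_\pi}\qquad\text{for all }\beta\in(0,1].
$$

*On a training set of size $N$, it is therefore an exact global maximizer for every $\beta\in(0,1]$ once $\varepsilon<1/(2N)$. If the table entry for $\max\{\beta,\varepsilon\}$ is used at $\beta$, then for some $C'_\pi$ depending only on $\pi$,*

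$$
\sup_{\beta\in[0,1]}\mathrm{Gap}_\beta\le\varepsilon\,\big(2+\log(1/\varepsilon)\big)^{C'_\pi}.
$$

The proof is also in Appendix A.4. Passing from the Taylor approximation to the exact objective thus costs only logarithmic factors in the rate.

At the opposite extreme, every class has substantial probability at every input, as under uniform label noise. The rate is then linear, if labels may be used to select the decoder.

**Proposition 3.3.** *Suppose that $\eta(X)\in\Delta_\alpha:=\{\eta\in\Delta:\min_y\eta_y\ge\alpha\}$ for some $\alpha>0$, and let $\hat\eta$ be the projection of $\tilde p$ onto $\Delta_\alpha$. For every $\beta\in(0,1]$, the models with decoder $W$ and encoder $\theta_\beta(W,\hat\eta(x))$ satisfy $\inf_W\mathrm{Gap}_\beta\le C(d,\alpha)\,\varepsilon$.*

The proof is in Appendix A.5.

### 3.2 Confidence Floor

The constants above reflect the price of a confident mistake. This price can be capped by using the decoder

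$$
q^\gamma(\cdot|z)=(1-\gamma)\,\mathrm{Softmax}(Wz)+\gamma\boldsymbol 1/d .
$$

This decoder lies slightly outside the model class, but we still measure its gap against $F^*_\beta$. The *plug-in loss* of a model is its loss when labels are drawn from $\hat\eta(X)$. The *floored readout* chooses $W$ and a Gaussian encoder of $\hat\eta(x)$ that minimize the plug-in loss with decoder $q^\gamma$ to within $\gamma$.

**Proposition 3.4.** *If $\frac12\mathbb E\|\hat\eta(X)-\eta(X)\|_1\le\gamma\le\frac12$ and $\gamma>0$, then the floored readout satisfies*

$$
\sup_{\beta\in[0,1]}\mathrm{Gap}_\beta\le3\gamma+2\gamma\log(d/\gamma).
$$

*The first condition always holds with $\gamma=\frac12\sqrt{d\varepsilon}$. For deterministic labels, it holds with $\gamma=2\varepsilon$ after $\hat\eta$ is replaced by the one-hot vector of $\hat y$.*

The proof is in Appendix A.6.

## 4. Related Works

### 4.1 Efficient Sweep of β in IB

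The training loss, the model class and the question of uniform convergence come from Kudo et al. (2024). Their readout has a closed form, and their approximate objective increases whenever $J_{FVIB}$ does. We give up these two properties in exchange for guarantees on the exact objective.

When the encoder may be any channel, the IB problem depends on $X$ only through a sufficient statistic. This was observed by Harremoës and Tishby (2007) and proved in general by Armstrong (2026). Tegmark and Wu (2019) likewise estimate the class posterior first and compress it afterwards.

The closest recent work is by Tavakoli and Bose (2026), who freeze a $\beta$-independent representation $U$ and fit a compressor and a decoder for each $\beta$. For unrestricted compressors, they bound the loss in the IB Lagrangian by $O(\sqrt{\epsilon_U}\log(1/\epsilon_U))$ uniformly in $\beta$, where $\epsilon_U=I(X;Y|U)$. Their proof averages encoders over the fibers of $U$, which destroys Gaussianity, so it does not apply to the VIB class. Theorem 5.2 shows that the corresponding bound is in fact false for that class when $d\ge5$. Mixing a predictor with the uniform distribution, as in Section 3.2, is a standard device that they also use to bound log losses.

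### 4.2 Variational Autoencoders and Gaussian Inference

Bae et al. (2022) sweep $\beta$ in variational autoencoders with a hypernetwork. Lucas et al. (2019) and Sicks et al. (2021) analyze linear or quadratically approximated autoencoders, and their calculations underlie FVIB. The convexity in Lemma 2.1 is familiar from Gaussian variational inference (Challis and Barber, 2013). Lemma 2.2 relies on the theorem of Maclagan (2001) and on quantitative quantifier elimination (Basu et al., 2006).

## 5. Tightness

This study is theoretical and reports no experiments. We instead examine two questions: (1) Is a new readout needed? (2) Can the rates be improved?

### 5.1 Does the Original Rescaling Maximize the Exact Objective?

A perfectly trained FVIB model has $\mu(x)=\sqrt{1-\beta}\,L(\boldsymbol y-\boldsymbol 1/d)$ and $\Sigma=\beta I$.

**Proposition 5.1.** *Let the labels be balanced and deterministic, and combine this encoder with any decoder. At $\beta=1/e$, the gap is at least $(d-1)/(2e)-\log d$. For every $d\ge2$, the ratio of the loss to $F^*_\beta$ tends to infinity as $\beta\to0$.*

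The proof is in Appendix A.7. Since the decoder is arbitrary, the temperature correction of Kudo et al. (2024) does not close this gap.

### 5.2 Can the Rates Be Improved?

The following bounds apply to every model whose encoder sees $x$ only through $h_\psi(x)$, even if it is designed with full knowledge of the distribution.

**Theorem 5.2.**

1. *For every $d\ge2$ and $\varepsilon\in(0,1]$, there are a balanced distribution with deterministic labels and a network output satisfying (5) for which every such model, with any encoder and decoder, has $\mathrm{Gap}_0\ge\frac\varepsilon2\log(d/\varepsilon)$.*
2. *Let $d\ge3$ and $b>2$. For all sufficiently small $\varepsilon$, there are a distribution on $d+1$ inputs, a network output satisfying (5), and $\beta\in(0,1)$ for which every such model in the VIB class has $\mathrm{Gap}_\beta\ge\varepsilon^{b/d}$.*

The proof is in Appendix A.8. By the first part, Theorem 3.2 is optimal up to logarithmic factors, and Proposition 3.4 is optimal for deterministic labels up to an absolute constant. By the second part, the exponent in Theorem 3.1 must satisfy $c(d)\le2/d$ for $d\ge3$.

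## 6. Conclusions

One least-squares training suffices to approach the exact VIB optimum uniformly in $\beta$, without class balance or deterministic labels. In the setting of the original FVIB theorem, the rate is nearly linear, and the optimum is reached exactly for all $\beta>0$ once the training data are classified correctly.

The readout involves a nonconvex problem in the $d(d-1)$ entries of $W$. For deterministic labels, this problem depends only on $\beta$ and the class proportions, but we do not claim an algorithm that is efficient in $d$. The best values of $c(d)$ and $C_\pi'$ also remain open.

## References

Alemi, A. A., Fischer, I., Dillon, J. V., and Murphy, K. Deep variational information bottleneck. arXiv:1612.00410, 2016.

Armstrong, J. Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence. arXiv:2604.26744, 2026.

Bae, J., Zhang, M. R., Ruan, M., Wang, E., Hasegawa, S., Ba, J., and Grosse, R. Multi-rate VAE: Train once, get the full rate-distortion curve. arXiv:2212.03905, 2022.

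Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

Challis, E. and Barber, D. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, 14, 2013.

Harremoës, P. and Tishby, N. The information bottleneck revisited or how to choose a good distortion measure. In *IEEE International Symposium on Information Theory*, 2007.

Kudo, S., Ono, N., Kanaya, S., and Huang, M. Flexible variational information bottleneck: Achieving diverse compression with a single training. arXiv:2402.01238, 2024.

Lucas, J., Tucker, G., Grosse, R. B., and Norouzi, M. Don't blame the ELBO! A linear VAE perspective on posterior collapse. In *Advances in Neural Information Processing Systems*, 2019.

Maclagan, D. Antichains of monomial ideals are finite. *Proceedings of the American Mathematical Society*, 129, 2001.

Sicks, R., Korn, R., and Schwaar, S. A generalised linear model framework for β-variational autoencoders based on exponential dispersion families. *Journal of Machine Learning Research*, 22, 2021.

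Tavakoli, H. and Bose, B. What should an information bottleneck encoder learn? Separating representation learning from rate control. arXiv:2610.36255, 2026.

Tegmark, M. and Wu, T. Pareto-optimal data compression for binary classification tasks. arXiv:1908.08961, 2019.

Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. arXiv:physics/0004057, 2000.

## A. Proofs

Subtracting a common vector from all rows of $W$ does not change the decoder. We call $W$ *centered* if its rows sum to zero. We write $\mathrm{LSE}(u)=\log\sum_ae^{u_a}$ and use the identity

$$
\mathrm{LSE}(u)=\max_{q\in\Delta}\,[q\cdot u+H(q)], \tag{6}
$$

where the maximum is attained at $q=\mathrm{Softmax}(u)$. The matrix $O\in\mathbb R^{d\times k}$ has orthonormal columns spanning $\boldsymbol 1^\perp$.

### A.1 Proof of Lemma 2.1

A centered $W$ has rank at most $k$. If $\kappa>k$, project $Z$ onto a $k$-dimensional subspace containing the rows of $W$. This preserves the logits and does not increase the KL term. If $\kappa<k$, append unused standard normal coordinates.

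The objective in (2) depends on $R$ only through $RR^\top$, so we may take $R\succ0$. On this domain, each $D_y$ is nonnegative, convex in $\theta$, and jointly continuous in $(W,\theta)$. The function $K$ is strictly convex with compact sublevel sets. This gives existence, uniqueness and continuity of the minimizer.

Lowering an eigenvalue of $R$ from above $1$ to $1$ decreases $K$. It also removes independent centered noise from $Z$, so by Jensen's inequality it does not increase $D_y$. Hence $R\preceq I$.

Minimizing separately at each $x$ gives the formula for $F^*_\beta$. The choice $W=0$, $\theta=(0,I)$ has loss $\log d$. ∎

### A.2 Proof of Lemma 2.2

We use two published results.

**(M)** The upward-closed subsets of $\mathbb N^m$, ordered by inclusion, contain no infinite strictly increasing chain (Dickson's lemma) and no infinite antichain (Maclagan, 2001, Theorem 1.1).

**(QE)** Consider a first-order formula over the reals with at most $v$ variables, whose polynomials have degree at most $g$ and integer coefficients of bit size at most $\tau$. It is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size at most $C(v,g)\tau$. The bound is independent of the number of polynomials (Basu et al., 2006, Theorem 14.16).

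It suffices to treat $\delta=1/n$ for integers $n\ge n_0(d)$. The general case follows by taking $n=n_0\lceil1/\delta\rceil$ and enlarging $A$.

**Step 1: a piecewise linear loss.** Define

$$
\hat\ell_y(u)=\max_{q\in\Delta\cap n^{-2}\mathbb Z^d}\Big[q\cdot u+n^{-2}\lfloor n^2H(q)\rfloor\Big]-u_y .
$$

Given $u$, round down all coordinates of $\mathrm{Softmax}(u)$ to the grid, except one coordinate at which $u$ is largest, which receives the remaining mass. This does not decrease $q\cdot u$, and it changes the entropy by at most $Cn^{-2}\log n$. Also, $q=\boldsymbol y$ is a grid point. So (6) gives, for large $n$ and all $u$,

$$
0\le\hat\ell_y(u)\le\ell_y(u)\le\hat\ell_y(u)+\delta. \tag{7}
$$

**Step 2: finitely many decoders suffice.** Let $\Xi=\delta\mathbb Z^k\cap[-n,n]^k$ and $\Theta=\{(\mu,R):0<\det R\le1\}$. For $\theta\in\Theta$, the *profile* $P(W,\theta)$ is the finite vector with entries

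$$
1+\hat\ell_y\big(W(\mu+R\zeta)\big)\quad(\text{all classes }y,\ \zeta\in\Xi),\qquad1+|\theta|^2,\qquad1/\det R .
$$

Every entry is at least $1$. We say that $\tilde W$ *covers* $W$ if for every $\theta\in\Theta$ there is $\tilde\theta\in\Theta$ with

$$
P(\tilde W,\tilde\theta)\le(1+\delta)P(W,\theta)\quad\text{entrywise}. \tag{8}
$$

Let $U(W)$ be the upward closure of the set of integer vectors $\lfloor\log_{1+\delta}P(W,\theta)\rfloor$, $\theta\in\Theta$. If $U(W)\subseteq U(\tilde W)$, then $\tilde W$ covers $W$. By (M), every member of the family $\{U(W)\}_W$ is contained in a maximal member, and there are finitely many maximal members. Choosing one decoder for each gives a finite set of decoders such that every $W$ is covered by one of them.

**Step 3: a polynomial bound.** Consider the following formula in one free variable $t$:

$$
\forall W\ \exists\tilde W\ \forall\theta\ \exists\tilde\theta:\quad\|\tilde W\|^2\le t\ \wedge\ \big[\theta\in\Theta\Rightarrow\tilde\theta\in\Theta\wedge(8)\big].
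$$

It is false for $t<0$ and monotone in $t$. By Step 2, it is true for large $t$. So it defines a ray with a finite endpoint $t_0$.

An inequality between two finite maxima is a Boolean combination of inequalities between their terms. After clearing denominators, the formula therefore has $O(d^2)$ variables, degree at most $d$, and integer coefficients of bit size at most $C\log n$. By (QE), the ray is described by univariate integer polynomials with coefficients at most $n^C$ in absolute value.

The truth value changes at $t_0$, so $t_0$ is a root of one of these polynomials that is not identically zero. Cauchy's root bound gives $t_0\le1+n^C$. Hence every $W$ is covered by some $\tilde W$ with $\|\tilde W\|\le n^C$. Fix such a $\tilde W$.

**Step 4: from the grid to the Gaussian.** Let $a=\sqrt{1-2\delta^2}$. Obtain $\zeta$ by rounding each coordinate of $a\xi$ to one of its two neighbors in $\delta\mathbb Z$, independently and without bias. For every convex Lipschitz function $\varphi$,

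$$
\mathbb E\varphi(a\xi)\le\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\xi). \tag{9}
$$

The first inequality is Jensen's. For the second, condition on $\xi$. The coordinates of $\zeta-a\xi$ are then independent, centered, and lie in $[-\delta,\delta]$. Each is dominated in convex order by $\delta$ times a random sign. This in turn is dominated by $\sqrt2\delta\xi_i'$, where $\xi'$ is an independent standard normal vector, because $\sqrt2\,\mathbb E|\xi_i'|\ge1$. Replace the coordinates one at a time, and note that $a\xi+\sqrt2\delta\xi'$ is standard normal.

Now fix $\eta$ and $\beta\in[\delta,1]$. The minimizer $\theta=\theta_\beta(W,\eta)$ lies in $\Theta$ by Lemma 2.1. Choose $\tilde\theta=(\tilde\mu,\tilde R)$ as in (8), and set $\theta'=(\tilde\mu,a\tilde R)$. By (9),

$$
D_y(\tilde W,\theta')\le\mathbb E\,\ell_y\big(\tilde W(\tilde\mu+\tilde R\zeta)\big).
$$

On the event $\zeta\in\Xi$, (7) and (8) bound the integrand by $(1+\delta)\ell_y(W(\mu+R\zeta))+2\delta$.

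The event $\zeta\notin\Xi$ implies $\|\xi\|_\infty>n$, so its probability is at most $2ke^{-n^2/2}$. The integrand is always at most $\log d+2n^C|\tilde\theta|(1+|\zeta|)$. Also, $1+|\tilde\theta|^2\le C(1+K(\theta))$ by (1) and (8). By Cauchy–Schwarz, this event contributes at most $\delta^2(1+K(\theta))$ for large $n$. Applying the second inequality of (9), we obtain

$$
D_y(\tilde W,\theta')\le(1+\delta)D_y(W,\theta)+3\delta+\delta^2K(\theta).
$$

The last two entries of the profile, together with (1), give

$$
K(\theta')\le K(\theta)+\tfrac\delta2(1+|\theta|^2)+\delta-k\log a\le(1+2\delta)K(\theta)+C\delta .
$$

Since $\delta^2\le\delta\beta$, these bounds yield $f_\beta(\tilde W,\eta)\le(1+3\delta)f_\beta(W,\eta)+C\delta$. ∎

### A.3 Proof of Lemma 2.3

Write $\lambda=\lambda_\beta\ge2$, and let $w_a$ denote row $a$ of $W$.

**Step 1: the value and existence.** Take $W=2\lambda O$, $\mu_y=O^\top\boldsymbol y$ and $R_y=(4\lambda)^{-1/2}I$. In class $y$, each logit difference $u_a-u_y$ with $a\ne y$ has law $\mathcal N(-2\lambda,2\lambda)$. Therefore

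$$
D_y\le\sum_{a\ne y}\mathbb Ee^{u_a-u_y}=ke^{-\lambda}\le k\beta,\qquad K\le\tfrac12+\tfrac k2\log(4\lambda).
$$

Since $\log(4\lambda)>2$, this proves the inequality in (3).

If $\sum_y\pi_yf_\beta(W,\boldsymbol y)\le\log d$, then the optimal Gaussians satisfy $K(\theta_y)\le\log d/(\beta\pi_y)$. They thus lie in a compact set of nondegenerate Gaussians. On that set, $\mathbb E(v\cdot Z)_+$ is bounded below by a positive multiple of $|v|$. Since $D_y\ge\mathbb E((w_a-w_y)\cdot Z)_+$, the centered matrices in this sublevel set are bounded. Continuity now gives a minimizer.

Fix any minimizer $W$, assumed centered, with Gaussians $\theta_y=(\mu_y,R_y)$. By (3), $K(\theta_y)\le d\log(4\lambda)/\pi_y$. Each eigenvalue $s$ of $R_y$ contributes the nonnegative amount $(s^2-1)/2-\log s$ to $K$. Together with (1), this gives

$$
|\theta_y|\le P,\qquad R_y\succeq P^{-1}I,\qquad\text{where }P=\lambda^{C_1} \tag{10}
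$$

and $C_1$ depends only on $\pi$. By increasing $C_1$, we may assume that $P$ exceeds any given constant depending on $d$.

**Step 2: clustering the rows.** There are fewer than $d^2$ distances $|w_a-w_b|$. So for some $r=P^{10j}$ with $0\le j<d^2$, none of them lies in $(r,rP^{10}]$. The relation $|w_a-w_b|\le r$ is then an equivalence relation.

Choose one row from each cluster, and let $v_a$ be the row chosen for the cluster of $a$. Then $|w_a-v_a|\le r$, and distinct representatives are more than $rP^{10}$ apart. Let $V$ be the matrix with rows $v_a$.

Suppose that there are at least two clusters. We will show that for every $y$,

$$
\frac{d}{dt}D_y(W+tV,\theta_y)\Big|_{t=0}=\mathbb E[q\cdot s]>0, \tag{11}
$$

where $Z=\mu_y+R_y\xi$, $q=\mathrm{Softmax}(WZ)$ and $s_a=(v_a-v_y)\cdot Z$. A small negative $t$ would then decrease the loss, contradicting optimality.

**Step 3: a pointwise inequality.** Let $S$ be the set of classes outside the cluster of $y$, so that $s_a=0$ for $a\notin S$. Put $T=rP^5$ and $M=2r|Z|+\log d$. Up to a common shift, $WZ$ and $s$ differ by at most $r|Z|$ in each coordinate. Hence (6) gives

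$$
q\cdot s\ge\max_as_a-M,\qquad\text{where }\max_as_a\ge0. \tag{12}
$$

We claim that for each $b\in S$,

$$
q\cdot s\ge(s_b-T)_+-T\sum_{a\in S}\mathbf 1\{|s_a|\le T\}-dTe^{-T/2}-M\,\mathbf 1\{M>T/2\}. \tag{13}
$$

If $M>T/2$, this follows from (12). It also follows from (12) if $M\le T/2$ and either $\max_as_a>T$ or $|s_a|\le T$ for some $a\in S$.

In the remaining case, $M\le T/2$ and $s_a<-T$ for all $a\in S$. Then $q_a\le e^{(w_a-w_y)\cdot Z}\le e^{s_a+T/2}$. Since $xe^{-x}$ decreases for $x\ge1$, we get $q_a|s_a|\le Te^{-T/2}$, which proves (13).

**Step 4: taking expectations.** For $a\in S$, the variable $s_a$ is Gaussian. Let $\sigma_a$ be its standard deviation and $\phi_a$ its density. By (10),

$$
\sigma_a\ge rP^9,\qquad|\mathbb Es_a|\le P^2\sigma_a .
$$

On the interval $|x|\le\sigma_a/P^2$, the ratio $\phi_a(x)/\phi_a(0)$ therefore lies in $[e^{-2},e^2]$. Also, $\sigma_a/P^2\ge P^2T$. With $Q_a=\phi_a(0)\sigma_a^2/P^4$, it follows that

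$$
\mathbb E(s_a-T)_+\ge\frac{Q_a}{60},\qquad T\Pr[|s_a|\le T]\le\frac{15Q_a}{P^4},\qquad Q_a\ge\frac{\sigma_ae^{-P^4/2}}{3P^4}\ge re^{-P^4/2}.
$$

For large $P$, we have $dTe^{-T/2}\le e^{-P^4}$. We also have $M\le3rP(1+|\xi|)$, so $M>T/2$ forces $1+|\xi|>P^4/6$. The Gaussian tail bound then gives $\mathbb E[M\mathbf 1\{M>T/2\}]\le re^{-P^4}$.

Choose $b\in S$ with the largest $Q_b$. Taking expectations in (13), for large $P$,

$$
\mathbb E[q\cdot s]\ge Q_b\Big(\frac1{60}-\frac{15d}{P^4}-2e^{-P^4/2}\Big)>0 .
$$

This proves (11), so there is only one cluster. As $W$ is centered, $\|W\|\le\sqrt d\,P^{10d^2}$. Now (4) follows from (1), (10) and the bound on $K(\theta_a)$. ∎

### A.4 Proof of Theorem 3.1 and Theorem 3.2

**Theorem 3.1.** First let $\beta\ge\delta$, and put $B=\delta^{-A}\ge d$. Suppose that $\|W\|\le B$ and $\theta=\theta_\beta(W,\eta')$ for some $\eta'\in\Delta$. Comparison with $(0,I)$ gives $\beta K(\theta)\le\log d+B\le2B$. By (1),

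$$
|\theta|^2\le10B/\delta,\qquad0\le D_y(W,\theta)\le M:=8B^2/\delta .
$$

For any such $\theta$, changing the label law from $\eta$ to $\hat\eta$, or back, changes the bracket in (2) by at most $\frac M2\|\hat\eta-\eta\|_1$. By (5), the mean of this quantity is at most $\frac M2\sqrt{d\varepsilon}$.

Apply this first to the encoder of the readout, and then to the encoders $\theta_\beta(W,\eta(x))$. We obtain

$$
\text{loss}\le\min_{\|W\|\le B}\mathbb Ef_\beta(W,\hat\eta(X))+\tfrac M2\sqrt{d\varepsilon}\le\min_{\|W\|\le B}\mathbb Ef_\beta(W,\eta(X))+M\sqrt{d\varepsilon}.
$$

By Lemmas 2.1 and 2.2, the last minimum is at most $F^*_\beta+A\delta(1+\log d)$. The choice of $\delta$ gives $M\sqrt{d\varepsilon}=8\delta^{-2A-1}\sqrt{d\varepsilon}\le C\delta$. Hence $\mathrm{Gap}_\beta\le C\delta$.

Now let $\beta<\delta$. The readout is the one for $\delta$, so its loss is at most $F^*_\delta+C\delta$, while $F^*_\beta\ge H(Y|X)$. To bound $F^*_\delta$, take

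$$
W=O,\qquad\mu(x)=O^\top\log\big((1-\delta)\eta(x)+\delta\boldsymbol 1/d\big),\qquad R=\delta I .
$$

The prediction loss of this model is at most $H(Y|X)+2\delta+2\delta\sqrt k$. Its KL term is at most $\frac d2\log^2(d/\delta)+k\log(1/\delta)$. Thus $\mathrm{Gap}_\beta\le C\delta\log^2(1/\delta)$ for all $\beta\in[0,1]$, and the theorem holds with $c(d)=1/(4A+5)$. ∎

**Theorem 3.2.** If $\hat y\ne y$, then $\hat\eta_{\hat y}\ge\hat\eta_y$, and so

$$
|\hat\eta-\boldsymbol y|^2\ge(1-\hat\eta_y)^2+\hat\eta_y^2\ge\tfrac12 .
$$

By (5),

$$
\Pr[\hat y(X)\ne Y]\le2\varepsilon. \tag{14}
$$

On correctly classified inputs, the table readout coincides with a global optimizer. On the other inputs, its loss is at most $\lambda_\beta^{C_\pi}$ by (4), and the loss of the optimizer is nonnegative. This proves the first claim. For an empirical distribution, an error probability below $1/N$ is zero, which proves the second.

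For the last claim, the case $\beta\ge\varepsilon$ follows from $\lambda_\beta\le\lambda_\varepsilon$. If $\beta<\varepsilon$, the gap is at most the loss at $\varepsilon$. By (3), this is at most $d\varepsilon\log(4\lambda_\varepsilon)+2\varepsilon\lambda_\varepsilon^{C_\pi}$. Since $\lambda_\varepsilon\ge2$, the constants can be absorbed into the exponent. ∎

### A.5 Proof of Proposition 3.3

Here constants depend on $d$ and $\alpha$ only. Fix a centered $W$, and let $\Phi_\eta(\theta)$ be the bracket in (2). At its minimizer $\theta$, the function $t\mapsto\Phi_\eta(t\theta)$ is stationary at $t=1$. With $u=WZ$, this reads

$$
\mathbb E[(\mathrm{Softmax}(u)-\eta)\cdot u]+\beta(|\theta|^2-k)=0 .
$$

By (6), $\sum_y\eta_yD_y\le\log d+k$. For $u\perp\boldsymbol 1$ we have $|u|\le\sqrt d\sum_y\ell_y(u)$, so $\mathbb E|u|\le C$ whenever $\eta\in\Delta_\alpha$. As $u$ is Gaussian, $|W\mu|+\|WR\|\le C$.

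Let $\theta$ and $\hat\theta$ be the minimizers for $\eta,\hat\eta\in\Delta_\alpha$, and put $m=W(\mu-\hat\mu)$. The last bound holds along the whole segment between them. On $\{|\xi|\le1\}$ the logits are therefore bounded, and the Hessian of LSE is at least $cI$ on $\boldsymbol 1^\perp$. Since $K$ is convex, the second derivative of $\Phi_{\hat\eta}$ along the segment is at least

$$
c\,\mathbb E\big[|m+W(R-\hat R)\xi|^2\,\mathbf 1\{|\xi|\le1\}\big]\ge c\Pr[|\xi|\le1]\,|m|^2 ,
$$

where the cross term vanishes by symmetry. Thus $\Phi_{\hat\eta}(\theta)-\Phi_{\hat\eta}(\hat\theta)\ge c|m|^2$. The label law enters $\Phi_\eta$ only through the term $-\eta\cdot W\mu$, so

$$
\Phi_\eta(\hat\theta)-\Phi_\eta(\theta)\le(\eta-\hat\eta)\cdot m-c|m|^2\le\frac{|\eta-\hat\eta|^2}{4c}.
$$

Inequality (5) also holds for the projection onto $\Delta_\alpha$. Averaging over $X$ and taking the infimum over $W$ completes the proof. ∎

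### A.6 Proof of Proposition 3.4

The floored log loss lies in $[0,\log(d/\gamma)]$. For every floored model, the true and plug-in losses therefore differ by at most $\gamma\log(d/\gamma)$. Adding the floor to a model in the VIB class increases its loss by at most $-\log(1-\gamma)\le2\gamma$. So the infimum of the floored plug-in loss is at most $F^*_\beta+2\gamma+\gamma\log(d/\gamma)$.

For fixed $W$, the plug-in loss at $x$ depends only on $\hat\eta(x)$ and on the Gaussian chosen there. The infimum is thus unchanged if the encoder must be a function of $\hat\eta(x)$. A measurable near-minimizer can be selected from a countable dense set of Gaussians.

The optimization error adds $\gamma$, and returning to the true loss adds $\gamma\log(d/\gamma)$. The two choices of $\gamma$ follow from (5) and (14). ∎

### A.7 Proof of Proposition 5.1

The encoder has $|\mu|^2=(1-\beta)k$ and $R=\sqrt\beta I$, so $K=\frac k2\log(1/\beta)$. With any decoder, its loss is at least $\frac k2\beta\log(1/\beta)$. The first claim follows from $F^*_\beta\le\log d$. The second follows from (3), which gives $F^*_\beta=O(\beta\log\log(1/\beta))$. ∎

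### A.8 Proof of Theorem 5.2

**Part 1.** Let $Y$ be uniform. Let $Y'=Y$ with probability $1-\varepsilon/2$, and otherwise let $Y'$ be uniform on the other classes. Take $X=(Y,Y')$ and $\tilde p(X)=\boldsymbol Y'$. Then (5) holds with equality, and $F_0^*=0$ by letting $\beta\to0$ in (3). A model that sees only $Y'$ has loss at least

$$
H(Y|Y')\ge\frac\varepsilon2\log\frac{2(d-1)}\varepsilon\ge\frac\varepsilon2\log\frac d\varepsilon .
$$

**Part 2.** Put $\rho=\varepsilon^{-1/d}$ and $\beta=\rho^{-b}=\varepsilon^{b/d}$. We write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $C(\log\rho)^C$, where $C$ depends on $d$ and $b$. Throughout, $\rho$ is large.

*The distribution.* Number the classes $0,\dots,k$, and set

$$
w=(0,-1,-\rho,\dots,-\rho^{k-1})^\top,\qquad z_0=z_*=0,\qquad z_j=\rho^{1-j}\quad(1\le j\le k).
$$

The inputs are $x_0,\dots,x_k,x_*$, with $\eta(x_j)=\mathrm{Softmax}(wz_j)$ for every index, including $*$. Each of $x_1,\dots,x_k$ has mass $1/\log\rho$, the input $x_*$ has mass $\varepsilon$, and $x_0$ has the remaining mass.

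The network outputs $\tilde p=\eta$, except that $\tilde p(x_*)=\eta(x_1)$. Every point of $\Delta$ is within distance $1$ of the uniform vector, so (5) holds.

For any model, the loss minus $H(Y|X)$ is the mean of the nonnegative quantity

$$
\mathbb E\,D_{KL}[\eta(x)\,\|\,\mathrm{Softmax}(WZ)]+\beta K(\theta(x)). \tag{15}
$$

Consider the one-dimensional model with decoder $w$ and encoder $\mathcal N(z_j,\sigma^2)$ at $x_j$, where $\sigma=\sqrt\beta\rho^{1-k}$. Perturbing the logits by $v$ causes a KL divergence of at most $\|v\|_\infty^2/2$, so the first term of (15) is at most $\beta/2$. Also, $K\le S+1/2$, where

$$
S=\log(1/\sigma)=(b/2+k-1)\log\rho .
$$

Hence $F^*_\beta-H(Y|X)\le\beta(S+1)$.

*Consequences of a small gap.* Suppose that some model uses the same Gaussian at $x_*$ and $x_1$ and has gap at most $\beta$. Then the mean of (15) is at most $\beta(S+2)$.

By the reduction in Appendix A.1, we may assume that $\kappa=k$. We may also assume that row $0$ of $W$ is zero. Let $\Omega\in\mathbb R^{k\times k}$ consist of the other rows $\omega_1,\dots,\omega_k$, and let $\theta_j=(\mu_j,R_j)$ be the Gaussian at $x_j$.

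At each of $x_0,\dots,x_k$, the first term of (15) is $\lesssim\beta$, and $|\theta_j|\lesssim1$ by (1). Since $x_0$ has mass $1-O(1/\log\rho)$, we also have $K(\theta_0)\le S+O(1)$.

At $x_j$ with $j\ge1$, each of the classes $0,\dots,j$ has probability at least $1/(ed)$. By Jensen's and Pinsker's inequalities, $\|\mathrm{Softmax}(W\mu_j)-\eta(x_j)\|_1\lesssim\sqrt\beta$. Taking log ratios with class $0$ gives $|\omega_i\cdot\mu_j+\rho^{i-j}|\lesssim\sqrt\beta$ for $1\le i\le j$. Therefore

$$
|\omega_j\cdot\mu_j|\ge\tfrac12,\qquad|\omega_i\cdot\mu_j|\lesssim\rho^{-1}\quad(i<j). \tag{16}
$$

*The decoder is nearly of rank one.* At $x_0$ the label is uniform. When $u_0=0$, Pinsker's inequality gives

$$
D_{KL}[\boldsymbol 1/d\,\|\,\mathrm{Softmax}(u)]\ge c\min\{u_i^2,1\}\qquad\text{for each }i.
$$

A Gaussian exceeds its standard deviation in absolute value with probability at least $0.3$. Each logit at $x_0$ thus has variance $\lesssim\beta$, that is, $\|\Omega R_0\|^2\lesssim\beta$. So the positive definite matrix $R_0^\top(I+\rho^b\Omega^\top\Omega)R_0$ has trace $\lesssim1$, and hence determinant $\lesssim1$. Since $(\det R_0)^{-2}\le e^{2K(\theta_0)+k}$,

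$$
\det(I+\rho^b\Omega^\top\Omega)\lesssim\rho^{b+2k-2}. \tag{17}
$$

Let $G_j=I+\rho^2\sum_{i\le j}\omega_i\omega_i^\top$. By (16), $\mu_j^\top G_{j-1}\mu_j\lesssim1$. The matrix determinant lemma and Cauchy–Schwarz give

$$
\frac{\det G_j}{\det G_{j-1}}=1+\rho^2\omega_j^\top G_{j-1}^{-1}\omega_j\ge\frac{\rho^2(\omega_j\cdot\mu_j)^2}{\mu_j^\top G_{j-1}\mu_j}\gtrsim\rho^2 .
$$

Thus $\det(I+\rho^2\Omega^\top\Omega)\gtrsim\rho^{2k}$. Combined with (17), this shows that the singular values $s_i$ of $\Omega$ satisfy

$$
\prod_{i=1}^k\frac{1+\rho^bs_i^2}{1+\rho^2s_i^2}\lesssim\rho^{b-2}.
$$

Every factor is at least $1$, and a factor is at least $\rho^{b-2}/2$ if $s_i\ge1/\rho$. Since $b>2$, at most one singular value is as large as $1/\rho$.

*The price of the network's mistake.* Keeping only the top singular component of $\Omega$, we find numbers $a_i,t_j$ with $|\omega_i\cdot\mu_j-a_it_j|\lesssim1/\rho$ for all $1\le i,j\le k$. By (16), $|a_jt_j|\ge1/4$ for all $j$, and $|a_{j-1}t_j|\lesssim1/\rho$ for $j\ge2$. Hence $|a_j|\gtrsim\rho|a_{j-1}|$, and iterating gives

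$$
|\omega_k\cdot\mu_1|\gtrsim\rho^{k-1}=\rho^{d-2}.
$$

The input $x_*$ has a uniform label and is encoded by $\theta_1$. Since $\ell_0(u)+\ell_k(u)\ge|u_k-u_0|$, its contribution to the mean of (15) is at least

$$
\rho^{-d}\Big(\frac{|\omega_k\cdot\mu_1|}d-\log d\Big)\gtrsim\rho^{-2}.
$$

For large $\rho$, this exceeds $\beta(S+2)=O(\rho^{-b}\log\rho)$, a contradiction. The gap is therefore larger than $\beta=\varepsilon^{b/d}$. ∎
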